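# TRUNCATION WITHOUT A FLOOR: TIME-UNIFORM ERROR AND SECOND-ORDER BIAS FOR DIFFUSION IMPUTATION OF CENSORED TIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion model can impute a censored time by repeatedly adding noise of variance $h$, denoising, and drawing from a Gaussian truncated at the censoring bound. The existing guarantee for this chain grows linearly with the number of sweeps and carries a boundary term that persists with an exact score. We remove both. For a smooth scalar prior satisfying a tail condition, the chain stays within $O(h+\epsilon)$ of the exact Gibbs sampler in total variation at all times, where $\epsilon$ is the score error. The constant is polynomial in a tail scale, and no spectral gap is needed. The chain has a unique invariant law, and the order $h+\epsilon$ is optimal for every non-exponential target. We also determine which schedules are consistent and prove convergence in relative entropy. Finally, using the Laplace variance in the proposal makes the sampler second order despite the hard boundary: with an exact score, its bias is $O(h^2)$ in $W_1$ and $O(h^2\log(1/h))$ in total variation.

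## 1 INTRODUCTION

A right-censored record says only that a latent log-time exceeds a known bound $a$. An EM algorithm with prior density $p$ must therefore sample

$$\pi(z)\ \propto\ p(z)\,\mathbf 1\{z\ge a\}.\tag{1}$$

A diffusion prior supplies a denoiser and no density. The FATUM model of Anonymous (2027) starts from a Gibbs sampler $P$ for (1) and replaces its denoising posterior by a truncated Gaussian, which gives a working kernel $\tilde P$. The main result of that paper, its Theorem 2, is

$$\|\nu_0\tilde P^n-\nu_0P^n\|_{\rm TV}\ \le\ n\Big(O(h)+\sqrt{\bar{\mathcal K}/2}+\alpha\Big).\tag{2}$$

Here $\bar{\mathcal K}$ is a location term, and $\alpha$ bounds the probability that the posterior mode is close to the boundary. Even without these two terms, (2) says nothing once $n$ is of order $1/h$, and the chain needs that many sweeps to move. That paper leaves three questions open: whether $\tilde P$ has an invariant law, how fast $P$ converges along a schedule $h\to0$, and whether the relative entropy dropped from the EM bound vanishes.

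**Contributions.** ***An error that does not accumulate.*** We replace the right side of (2) by $O(h+\epsilon)$, uniformly in $n$, and answer the three questions (Theorem 2). A tail condition takes the place of the interior-mode assumption.

***A second-order sampler.*** For the variance-corrected proposal, the earlier bound is $O(nh^{3/2})$ plus the same boundary terms. We prove a stationary bias of order $h^2$, with one extra logarithm in total variation (Theorem 3).

***Matching obstructions.*** The order in Theorem 2 is attained, and consistency requires $nh\to\infty$ (Proposition 1).

## 2 BACKGROUND

Let $Z\sim p$ and $Y=Z+\sqrt h\,\xi$ with $\xi$ standard normal, and write $\gamma$ for the $\mathcal N(0,h)$ density. By Tweedie's formula (Efron, 2011), the exact denoiser is $D(y)=\mathbb E[Z\mid Y=y]=y+h(\log p*\gamma)'(y)$. Alternating the two conditionals of $\pi(z)\gamma(y-z)$ is data augmentation (Tanner & Wong, 1987). It is also known as the proximal sampler, and it converges geometrically under a Poincaré inequality (Chen et al., 2022).

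### 2.1 RELATED WORK

*Perturbation theory* gives time-uniform bounds for uniformly or geometrically ergodic chains, at the price of a mixing time (Mitrophanov, 2005; Rudolf & Schweizer, 2018). For certain Gibbs samplers, Lin et al. (2026) reduce the price to roughly its square root. *Entrywise bounds* show that the invariant law of a finite chain can be stable despite slow mixing (O'Cinneide, 1993; Thiede et al., 2015). They are the closest precedent for a constant free of the spectral gap.

*Plug-and-play Langevin* has a total-variation bound that is linear in the denoiser error and of order $1/4$ in the step size (Renaud et al., 2024). *Unadjusted Langevin* has first-order Wasserstein bias for unconstrained, smooth, strongly log-concave targets (Pedrotti & Whalley, 2026). *Constrained samplers* include weak integrators for confined dynamics, analysed against smooth test functions (Leimkuhler et al., 2024), and proximal methods for composite log-concave targets (Liu & Chewi, 2026). These works treat other algorithms, in general dimension. Our setting is scalar, and it combines a hard boundary, an inexact denoiser, total variation, and targets that may have no spectral gap. Covariance correction in denoising Gibbs sampling appears in Zhang et al. (2023).

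Our proofs borrow stochastic monotonicity (Daley, 1968), telescoping with integration by parts (Bally & Talay, 1996), Harnack inequalities by shifted coupling (Wang, 1997; Arnaudon et al., 2006; Altschuler & Chewi, 2023), and the localisation behind weak Poincaré inequalities (Röckner & Wang, 2001).

## 3 METHOD

### 3.1 THE CHAINS AND THEIR SCALES

Fix the covariates and one censored channel, and put $U=-\log p$. Subtract the forward drift, translate so that $a=0$, and choose the unit of length so that $|U''|,|U'''|\le1$. In these units, $h$ is FATUM's $\sigma_{\rm post}^2$ and $\pi$ is its $q^\star$.

A sweep from $z$ draws $y=z+\sqrt h\,\xi$. The kernels $P$ and $\tilde P$ then draw the new state from, respectively,

$$q_y(z')\propto\pi(z')\gamma(y-z'),\qquad \tilde q_y=\mathcal N(\hat z(y),h)\big|_{[0,\infty)}.$$

The denoiser $\hat z$ is any measurable function with $|\hat z-D|\le h\epsilon$. Thus $\epsilon$ bounds the score error, and $\delta=\sqrt h\,\epsilon$ bounds the noise-prediction error.

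The reference $D$ is the mean of the *untruncated* posterior, since the network is not given the bound. Appendix B.2 of Anonymous (2027) places the exact network at the truncated mean instead. That step produces the Mills-ratio part of its location term.

**Definition 1** (Scales). For $z\ge0$ set

$$b(z)=1+|U'(z)|,\qquad G(z)=b(0)^2+\int_0^zb,\qquad w(z)=\frac{b(z)}{\pi(z)},$$

and let $R=\inf\{r>0:\pi(e^{G/r})\le2\}$.

The tail scale $R$ is finite whenever $U$ is eventually nondecreasing and grows at least linearly. The cost of an initial law is $\nu_0(w)$. It is finite for every compactly supported $\nu_0$, including empirical laws with an atom on the boundary.

Throughout, $C$ denotes universal constants, $\kappa>0$ is a small universal constant, and $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. Assumptions (B1)–(B3) are collected in Appendix A.

### 3.2 PROPOSAL SLACK AT EVERY STATE

**Theorem 1** (Uniform slack). *Assume (B1), (B2) and $h+\delta\le\kappa$. For every $y\in\mathbb R$,*

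$$\mathrm{KL}(\tilde q_y\|q_y)\le\chi^2(\tilde q_y\|q_y)\le C(h+\delta)^2.$$

*Hence $\|\nu_0\tilde P^n-\nu_0P^n\|\le C\sqrt n\,(h+\delta)$ for all $\nu_0$ and $n$.*

Proof in Appendix B.2.

### 3.3 CONSISTENCY OF THE IMPUTATION CHAIN

**Theorem 2** (Time-uniform consistency). *Assume (B1)–(B3), and write $\nu_n=\nu_0\tilde P^n$.*

*(i)* (Algorithmic error.)

$$\sup_{n\ge0}\|\nu_0\tilde P^n-\nu_0P^n\|\le CR^{5/2}\,\nu_0(w)\,(h+\epsilon).$$

*(ii)* (Ergodic error.) $\|\nu_0P^n-\pi\|\le C\,\nu_0(w)^{1/2}(nh)^{-1/(8R)}$ *for $n\ge1$.*

*(iii)* (Invariant law.) *$\tilde P$ has a unique invariant law $\tilde\pi$, which attracts every initial law in total variation, and*

$$\|\tilde\pi-\pi\|+W_1(\tilde\pi,\pi)\le CR^{5/2}(h+\epsilon).$$

*(iv)* (Relative entropy.) *For $n\ge1/h$, with $d_n=\|\nu_n-\pi\|$,*

$$\mathrm{KL}(\nu_n\|\pi)\le CR\,d_n\log\big(C\nu_0(w)/d_n\big).$$

Proof in Appendix B.6.

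Apply (i) and (ii) to point masses and use dominated convergence. Then $\nu_n\to\pi$ in total variation from *every* $\nu_0$ whenever $h,\epsilon\to0$ and $nh\to\infty$, with no upper limit on $n$. If $\nu_0(w)<\infty$, part (iv) shows that the slack $\mathrm{KL}(\nu_n\|\pi)$ of the EM bound vanishes too.

The scale $R$ can be far smaller than a mixing time. For $p=\frac12\mathcal N(0,1)+\frac12\mathcal N(L,1)$, rescaling gives $R=O(L^2)$, while the relaxation time is exponential in $L^2$. If $U(z)=z(2+\sin(3\log z))$ for large $z$, then $R<\infty$, although the barriers are unbounded and $\pi$ satisfies no Poincaré inequality.

**Takeaway.** We measure the error of a sweep by the mass it misplaces across each point of the line. A slightly tilted copy of $\pi$ flows leftward across every point, and its total displacement over all sweeps is bounded. Comparing the two flows sums the errors without any appeal to mixing.

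### 3.4 THE CORRECTED PROPOSAL

Let $z^\dagger$ be the mode of $q_y$. The corrected kernel $\tilde P_\Sigma$ (Anonymous, 2027, Definition 2) draws from $\mathcal N(\hat z(y),\Sigma)|_{[0,\infty)}$, where $\Sigma=h/(1+hU''(z^\dagger))$.

**Theorem 3** (Second-order bias). *Assume (B1)–(B3), with $U\in C^5$ and the unit of length chosen so that also $|U^{(4)}|,|U^{(5)}|\le1$. Then $\tilde P_\Sigma$ has a unique invariant law $\tilde\pi_\Sigma$, which attracts every initial law in total variation, and*

$$W_1(\tilde\pi_\Sigma,\pi)\le CR^{5/2}(h^2+\epsilon),\qquad \|\tilde\pi_\Sigma-\pi\|\le CR^{5/2}\big(h^2\log(1/h)+\epsilon\big).$$

Proof in Appendix B.7.

### 3.5 WHAT CANNOT BE IMPROVED

**Proposition 1** (Sharpness). *Fix $p$ satisfying (B1) and $R<\infty$, fix $\nu_0$, and let $h,\epsilon\to0$.*

*(a) Suppose $\pi$ is not an exponential law. There is $c_p>0$ such that, for one of the denoisers $\hat z=D\pm h\epsilon$, eventually $\|\tilde\pi-\pi\|\ge c_p(h+\epsilon)$. This includes $\epsilon=0$.*

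*(b) If $nh\to0$ and $\|\nu_0P^n-\pi\|\to0$, then $\nu_0=\pi$.*

*(c) If $\nu_0(w)<\infty$, then $\|\nu_n-\pi\|\to0$ if and only if $nh\to\infty$.*

Proof in Appendix B.8.

The schedule in Theorem 2(iii) of Anonymous (2027) requires both hypotheses of (b). For the priors considered here, the only fixed initial law it covers is therefore the target itself.

## 4 DISCUSSION AND CONCLUSION

The censoring boundary creates no error floor. The truncated Gaussian chain is a first-order sampler at all times, and the Laplace variance raises its stationary accuracy to second order.

The results have four limits. They are scalar, because the proof uses the order of the line. They require a uniformly small score error, and we do not claim that the published checkpoints meet this. Theorem 3 concerns the Laplace variance and does not cover its clipped Jacobian estimate. Finally, we do not claim optimality for the power of $R$, the rates in Theorem 2(ii) and (iv), or the logarithm in Theorem 3.

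## APPENDIX A ASSUMPTIONS

- **(B1)** *(Smoothness.)* $U\in C^3(\mathbb R)$ and $|U''|,|U'''|\le1$.
- **(B2)** *(Score error.)* $\hat z$ is measurable and $|\hat z-D|\le h\epsilon$.
- **(B3)** *(Tail and step.)* $R<\infty$ and $\sqrt h+\epsilon\le\kappa/R$.

After rescaling, (B1) is (A3) and (A6) of Anonymous (2027), with the curvature bound imposed on the whole line. That is what (A6) requires if one constant is to serve every censoring bound. The tail condition is new. We assume nothing about the position of the mode.

## APPENDIX B PROOFS

The constant $\kappa$ is chosen last, small relative to the finitely many constants $C$. We treat both proposals together: $k=1$ is the working proposal, $k=2$ is the corrected one, and $\tilde P$ denotes whichever is under discussion. Set

$$\eta=h^k+\epsilon,\qquad\lambda=1/(2R),\qquad N=\lfloor1/h\rfloor.$$

Write $\varphi$ for the standard normal density. From B.3 on, (B3) is in force.

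### B.1 PRELIMINARIES

*The target.* Suppose $R<\infty$. The function $b$ is 1-Lipschitz, so $b^2\le2G$. Jensen's inequality gives $1\le G(0)\le\pi(G)\le R$. Hence $1+z\le G(z)\le2R+z^2$ and $\sup\pi\le\int|\pi'|\le\sqrt{2R}$.

The set $\{G\le2R\}\subset[0,2R]$ has mass above $1/2$, so it contains a point of density at least $1/(4R)$. Moreover $|U'|\le G'$, and $U$ varies by at most 1 on $[z,z+1/b(z)]$. It follows that

$$\pi\ge e^{-G-4R},\qquad e^{-1}\le w\le e^{2G+4R},\qquad \pi[z,z+r]\ge\frac r{e\,w(z)}\quad(0<r\le1).\tag{3}$$

*The denoiser.* Let $m=m(y)$ solve $m+hU'(m)=y$. Then $m'=1+O(h)$, $m''=O(h)$, and the mode of $q_y$ is $m_+=\max(m,0)$.

For $Z$ drawn from the untruncated posterior, integration by parts gives $D+h\,\mathbb EU'(Z)=y$. A density whose potential has second derivative at least $\beta>0$ has variance at most $1/\beta$ (Brascamp & Lieb, 1976). Thus $\operatorname{Var}Z\le h/(1-h)$, and expanding $U'$ at $D$ gives $|D-m|\le h^2$.

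The density of $Z$ relative to $\mathcal N(m,h)$ is $1+O(he^{(z-m)^2/8h})$. Its second, third and fourth central moments are therefore $h+O(h^2)$, $O(h^{5/2})$ and $O(h^2)$. For $k=2$, continuing the expansion gives $D-m=-\frac12h^2U'''(m)+O(h^3)$.

*Residuals.* For a function $A(m,z)$, define $q_y^A(z)\propto q_y(z)\exp\int_{m_+}^zA(m,t)\,dt$. Comparing logarithmic derivatives shows that the actual proposal has residual

$$\tilde A=U'(z)-U'(m)-V(z-m)+(\hat z-m)(h^{-1}+V),$$

where $V=0$ for $k=1$ and $V=U''(m_+)$ for $k=2$. Hence $A_-\le\tilde A\le A_+$, where

$$A_\pm=U'(z)-U'(m)\pm\eta\qquad(k=1),$$

$$A_\pm=U'(z)-U'(m)-U''(m_+)\operatorname{clip}(z-m)-\tfrac h2U'''(m)\pm\big[(|z-m|-1)_++C\eta\big]\qquad(k=2).$$

Here clip is the projection onto $[-1,1]$. We use only the residuals $0,\tilde A,A_\pm$. All of them satisfy

$$|A(m,z)|\le C(|z-m|+h+\epsilon),\tag{4}$$

and $0,A_\pm$ are $C$-Lipschitz in both arguments. Let $P_\pm$ be the kernels that use $A_\pm$.

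### B.2 THEOREM 1: THE UNIFORM SLACK

For fixed $y$ and $z\ge0$, put

$$x=\frac{z-m}{\sqrt h},\qquad v=\frac{m_+-m}{\sqrt h},\qquad E=\frac{x^2-v^2}2\ \ge\ \frac{(z-m_+)^2}{2h}.$$

Let $g_y\propto e^{-E}$ be the density of $\mathcal N(m,h)|_{[0,\infty)}$. The function $E$ is convex and vanishes at $m_+$, so $E(m_++s(z-m_+))\le sE(z)$ for $0<s\le1$. A change of variables gives

$$\int e^{(1-s)E}g_y\le1/s.\tag{5}$$

**Lemma 1.** *Let $h+\delta\le\kappa$. Each residual satisfies*

$$C^{-1}e^{-2E}\le\sqrt h\,q^A_y(z)\le C(1+v)e^{-E/2}.\tag{6}$$

*If two residuals satisfy $|\int_{m_+}^z(A_1-A_2)|\le\sigma e^{E/8}$ for all $z\ge0$, then $|q_y^{A_1}-q_y^{A_2}|\le C\sigma e^{E/4}g_y$ and $\chi^2(q_y^{A_1}\|q_y^{A_2})\le C\sigma^2$.*

*Proof.* We have $q_y^A\propto g_ye^{\ell}$ with $\ell=\int_{m_+}^z(A(m,t)-U'(t)+U'(m))\,dt$. By (4), $|\ell|\le C(h+\delta)(1+E)\le(1+E)/16$. With (5), this gives

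$$C^{-1}e^{-E/16}\le q_y^A/g_y\le Ce^{E/16}.$$

The normaliser $\int_0^\infty e^{-E}dz$ lies between $\sqrt h/(C(1+v))$ and $C\sqrt h$, which proves (6). Next apply $|e^{\ell_1}-e^{\ell_2}|\le|\ell_1-\ell_2|e^{\max(\ell_1,\ell_2)}$ to the densities and to their normalisers. This gives the pointwise bound, and (5) gives the $\chi^2$ bound. □

For $k=1$ we have $|\int_{m_+}^z\tilde A|\le hE+\eta\sqrt{2hE}$. Lemma 1 with $\sigma=C(h+\delta)$ proves the first claim of Theorem 1. The chain rule for relative entropy and Pinsker's inequality prove the second. □

### B.3 MONOTONICITY AND SMOOTHING

By (B3), $|m(0)|\le2hb(0)\le\sqrt h$. For $z\ge0$ and $y=z+\sqrt h\,\xi$, this gives

$$v\le1+2|\xi|,\qquad|m_+(y)-m(z)|\le\sqrt h\,(1+2|\xi|).\tag{7}$$

Since $(|s|-1)_+\le s^4$, we have $|\int_{m_+}^z(\tilde A-A_+)|\le C\sqrt h\,\eta(1+|x|)^5$. Also $(1+|x|)^5\le C(1+v)^5e^{E/8}$. By Lemma 1 and (7), one sweep of $\tilde P$ has relative entropy at most $Ch\eta^2$ with respect to one sweep of $P_+$. Thus, for every law $\mu$,

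$$\|\mu\tilde P^n-\mu P_+^n\|\le C\eta\qquad(n\le2N).\tag{8}$$

**Lemma 2.** *Each $K\in\{P,P_-,P_+\}$ preserves nondecreasing functions and Lipschitz functions. For $0<t=jh\le2$, bounded $F\ge0$ and $r>1$,*

$$(K^jF(z'))^r\le K^j(F^r)(z)\exp\frac{Cr|z-z'|^2}{(r-1)t},\tag{9}$$

$$|(K^jF)'|^2\le\frac Ct\big[K^j(F^2)-(K^jF)^2\big],\tag{10}$$

$$|(K^jF)'|^2\le\frac Ct\,K^jF\,\big[K^j(F\log F)-K^jF\log K^jF\big].\tag{11}$$

*Proof.* The logarithmic derivative of $q_y^A$ is $L(y,z)=(y-z)/h-U'(z)+A(m(y),z)$. It increases in $y$. For $y'>y$ and $d=(1+Ch)(y'-y)$, it satisfies $L(y,z-d)\ge L(y',z)$ when $z\ge d$. So $q^A_{y'}$ lies between $q_y^A$ and its translate by $d$ in likelihood-ratio order. The quantile map $T(y,\upsilon)$ of $q_y^A$ is therefore nondecreasing and $(1+Ch)$-Lipschitz in $y$. This proves the first claim.

Take independent normals $\xi_i$ and uniforms $\upsilon_i$. Starting from $z$ and $z'$, run

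$$X_{i+1}=T(X_i+\sqrt h\xi_i,\upsilon_i),\qquad X'_{i+1}=T(X_i'+a_i+\sqrt h\xi_i,\upsilon_i),\qquad a_i=\frac{X_i-X_i'}{j-i}.$$

By induction, $|a_i|\le(1+Ch)^i|z-z'|/j$, and $X_j=X_j'$. The density $\Lambda=\exp\sum_{i<j}(-a_i\xi_i/\sqrt h-a_i^2/2h)$ removes the shifts. Hence $K^jF(z')=\mathbb E[F(X_j)\Lambda]$, and $\mathbb E\Lambda^s\le\exp(Cs(s-1)|z-z'|^2/t)$ for $s\ge1$.

Hölder's inequality gives (9). For (10), bound $\operatorname{Cov}(F(X_j),\Lambda)$ by Cauchy–Schwarz and let $z'\to z$. For (11), take logarithms in (9) with $r=1+s$ and $z'=z+\beta s$, compare the terms of order $s$ as $s\downarrow0$, and optimise over $\beta$. □

Since $A_-\le\tilde A\le A_+$, induction on $n$ gives the stochastic ordering

$$\mu P_-^n\preceq\mu\tilde P^n\preceq\mu P_+^n.\tag{12}$$

**Lemma 3.** *Let $\rho_i=f_i\pi$ be the density of $P^i(z_*,\cdot)$, and put $w_*=w(z_*)$. With norms taken in $L^r(\pi)$,*

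$$\|f_i\|_r\le C\big(w_*\sqrt{r/(ih)}\big)^{1-1/r}\qquad(1\le i\le N,\ r\ge2),\tag{13}$$

$$f_i+|f_i'|\le C\sqrt R\,w_*\,e^{\lambda G/4}\qquad(i\ge2N),\tag{14}$$

$$\int|\rho_i'|\le CRw_*\big(1+(ih)^{-1/2}\big)\qquad(i\ge2).\tag{15}$$

*Proof.* By (6) and (7), $P$ has a bounded transition density. Reversibility then shows that $f_1$ is bounded and $f_{i+1}=Pf_i$.

Apply (9) with the conjugate exponent $r'$ and $z'=z_*$, and integrate against $\pi$ over $z\in[z_*,z_*+\sqrt{ih/r}]$. By (3), $P^iF(z_*)\le C\|F\|_{r'}(w_*\sqrt{r/(ih)})^{1/r'}$. Duality gives (13).

For (14), take $r=16R$. Use (10), and then (9) with exponent $r/2$ integrated over $[z,z+1]$:

$$f_i(z)+|f_i'(z)|\le C\big(P^N(f_{i-N}^2)(z)\big)^{1/2}\le C\|f_{i-N}\|_r\,w(z)^{1/r}.$$

Now $\|f_{i-N}\|_r\le\|f_N\|_r\le C\sqrt R\,w_*$, and $w^{1/r}\le Ce^{\lambda G/4}$ by (3). This proves (14). Since $\pi(be^{\lambda G/4})\le C\sqrt R$, it also proves (15) for $i\ge2N$.

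Let $2\le i\le2N$ and $H_i=\mathrm{KL}(\rho_i\|\pi)$. Integrating (11) gives

$$\int\frac{f_i'^2}{f_i}\,d\pi\le\frac C{ih}\big(H_{\lceil i/2\rceil}-H_i\big).$$

By (13) with $r=2$, $H_{\lceil i/2\rceil}\le\log(Cw_*/\sqrt{ih})$. Each $q_y$ has variance at most $Ch$, and its mean is $(1+Ch)$-Lipschitz in $y$. So $\rho_i$ has variance at most $Cih$. Gaussians maximise entropy at fixed variance and $\sup\pi\le\sqrt{2R}$, whence $H_i\ge-\log(C\sqrt{Rih})$. Cauchy–Schwarz now gives $\int|f_i'|\,d\pi\le CRw_*/\sqrt{ih}$.

Finally, monotonicity and invariance give $\rho_i(b)\le\pi(\sqrt{2G})/\pi[z_*,\infty)\le C\sqrt R\,w_*$. Since $|\rho_i'|\le|f_i'|\pi+b\rho_i$, (15) follows. □

### B.4 THE MASS MISPLACED BY ONE SWEEP

Let $K=P_\pm$. For a $C^k$ probability density $\rho$ on $[0,\infty)$, set $J_\rho(c)=(\rho K-\rho P)(c,\infty)$ and $|\rho|_k=\sum_{l=0}^k|\rho^{(l)}|$.

**Lemma 4.** *If $|\rho|_k$ is integrable, then for $c\ge0$,*

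$$|J_\rho(c)|\le C\sqrt h\,\eta\int_0^\infty e^{-(c-m(z))^2/Ch}\,|\rho|_k(z)\,dz+Ch^{1+k/2}e^{-c^2/Ch}\int|\rho|_k.\tag{16}$$

*For $k=2$, also $\|\pi K-\pi\|\le C\sqrt R\,\eta$.*

*Proof.* Evaluate $x$ and $E$ at the point $c$, and put $\theta=e^{-m_+^2/8h}$. Write $\mathcal O(s)$ for a term bounded by $Cs(1+v)^6e^{-E/C}$, and $\mathcal R$ for any term $\mathcal O(\sqrt h\,\eta+h^{(k+1)/2}\theta)$. Let $\Delta(y,c)=(q_y^A-q_y)(c,\infty)$.

*Step 1 (expansion for $m\ge0$).* By Taylor's theorem, $r=\int_m^cA$ equals

$$\tfrac h2U''(m)x^2\quad(k=1),\qquad\tfrac{h^{3/2}}6U'''(m)(x^3-3x)+\tfrac{h^2}{24}U^{(4)}(m)x^4\quad(k=2),$$

up to $O(\sqrt h\,\eta(1+|x|)^5)$. Let $Q(x)$ be this polynomial minus its standard normal mean.

Linearise $q_y^A-q_y$ as $q_y\cdot(r-q_y(r))$, then replace $q_y$ by $g_y$, and then remove the truncation from $g_y$. In $\sqrt h(q_y^A-q_y)$, these three steps cost $\mathcal O(h^{k+1}+h\eta^2)$, $\mathcal O(h^{(k+3)/2}+h^{3/2}\eta)$ and $\mathcal O((h^{(k+1)/2}+\sqrt h\eta)\theta)$. Therefore

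$$\sqrt h\,(q^A_y-q_y)(c)=Q(x)\varphi(x)+\mathcal R.\tag{17}$$

If $x\ge0$, integrate over $(c,\infty)$. If $x<0$, integrate over $[0,c]$ and use that $q_y^A-q_y$ and $Q\varphi$ both have total integral zero. In that case the part of $Q\varphi$ below the boundary is $\mathcal O(h^{(k+1)/2}\theta)$. Either way $\Delta=\int_x^\infty Q\varphi+\mathcal R$, that is,

$$\Delta=\begin{cases}\frac h2U''(m)\,x\varphi(x)+\mathcal R,&k=1,\\[2pt] \frac{h^{3/2}}6U'''(m)\varphi''(x)+\frac{h^2}{24}U^{(4)}(m)(x^3+3x)\varphi(x)+\mathcal R,&k=2.\end{cases}\tag{18}$$

*Step 2 (the leading terms are derivatives in $y$).* Expand the coefficients at $c=m+\sqrt h\,x$. Use $\partial_yx=-m'/\sqrt h$, $m'=1+O(h)$ and $m''=O(h)$. With $\psi=(3x^2-1)\varphi/24$, we obtain

$$\Delta=\begin{cases}\frac12h^{3/2}U''(c)\,\partial_y\varphi(x)+\mathcal R,&k=1,\\[2pt] h^{5/2}\big[\frac16U'''(c)\,\partial_y^2\varphi(x)-U^{(4)}(c)\,\partial_y\psi(x)\big]+\mathcal R,&k=2.\end{cases}\tag{19}$$

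When $m<0$, we have $\theta=1$ and $|\int_0^cA|\le C(\sqrt h\eta+h^{(k+1)/2})(1+|x|)^5$. By Lemma 1 and (5), every term in (17)–(19) is then itself of the form $\mathcal R$. The three formulas thus hold for all $y$.

*Step 3 (averaging).* Put $y=z+\sqrt h\,\xi$. From (7) and $E\ge(c-m_+)^2/2h$,

$$\mathbb E_\xi|\mathcal O(1)|\le Ce^{-(c-m(z))^2/Ch},\qquad\mathbb E_\xi|\mathcal O(\theta)|\le Ce^{-(c^2+z^2)/Ch}.$$

We have $J_\rho(c)=\int\rho(z)\,\mathbb E_\xi\Delta(z+\sqrt h\xi,c)\,dz$. Insert (19) and integrate by parts in $z$, moving each $\partial_y$ onto $\rho$. The interior terms and the $\sqrt h\,\eta$ part of $\mathcal R$ give the first term of (16). The boundary terms at $z=0$ and the $\theta$ part give the second, because $\sup|\rho^{(l)}|\le\int|\rho|_k$ for $l<k$.

For the last claim, (17) with $k=2$ gives

$$(q_y^A-q_y)(c)=\tfrac16h^{3/2}U'''(c)\,\partial_y\varphi''(x)+\mathcal O(\eta/\sqrt h+h\theta).$$

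Average as before with $\rho=\pi$, integrate by parts once, and integrate the absolute value over $c$. The result is at most $C(\eta+h^2\int|\pi|_1)\le C\sqrt R\,\eta$. □

### B.5 SUMMING OVER ALL SWEEPS

Let $K=P_\pm$ and $u_j=K^j\mathrm{id}$, where $\mathrm{id}(z)=z$. Each $u_j$ is nonnegative, nondecreasing and Lipschitz. Let $\bar\pi=\pi e^{\lambda G}$, a finite measure of mass at least 1.

**Lemma 5.** *We have $\bar\pi K(c,\infty)\le\bar\pi(c,\infty)$ for all $c\ge0$, and*

$$h\sum_{j\ge0}\int_0^\infty b\,\pi\,e^{\lambda G/2}\,u_j'\,dc\le CR^2.\tag{20}$$

*For any fixed universal $C_0$ and all $n\ge1$,*

$$\sum_{j<n}\int_0^1e^{-c^2/C_0h}\,u_j'\,dc\le CR\min(1,\sqrt{nh}).\tag{21}$$

*Proof. Step 1 (the tilted measure flows left).* Fix $c>0$ and write $b=b(c)$. Let $\Gamma(c)=(\bar\pi-\bar\pi K)(c,\infty)$. The upcrossings of $c$ have measure

$$d\omega=\bar\pi(z)\gamma(y-z)q_y^A(z')\,\mathbf 1\{0\le z\le c<z'\}\,dz\,dy\,dz'.$$

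Exchanging $z$ and $z'$ gives the downcrossings, so

$$\Gamma(c)=\int(e^S-1)\,d\omega\ge\int S\,d\omega,\qquad S=\int_z^{z'}\big(\lambda b(t)-A(m,t)\big)\,dt.$$

Put $d=(z'-z)+|y-c|+|m-c|$. By (4), $S\ge(z'-z)\big(\lambda b-C(d+h+\epsilon)\big)$. With $\ell=\min(c,\sqrt h)$, we claim

$$\int(z'-z)\,d\omega\ge C^{-1}\ell\sqrt h\,\bar\pi(c)e^{-Chb^2},\qquad\int(z'-z)e^{d^2/Ch}\,d\omega\le C\ell\sqrt h\,\bar\pi(c)e^{Chb^2}.\tag{22}$$

Both estimates use $|\log(\bar\pi(z)/\bar\pi(c))|\le2bd+d^2$ and $|m-y|\le h(b+|m-c|)$.

For the first, restrict to $z\in[c-\ell,c]$, $y\in[c,c+\sqrt h]$ and $z'\in[c+\sqrt h,c+2\sqrt h]$. On this box, (6) bounds the density of $\omega$ below by $\bar\pi(c)e^{-Chb^2}/(Ch)$.

For the second, let $\xi=(y-z)/\sqrt h$ and evaluate $E$ at $z'$. Then $z'-z\le\sqrt h(\sqrt{2E}+v+|\xi|)+|m-y|$. Together with (7), this gives $d\le C\sqrt h(1+\sqrt E+|\xi|)+Chb$. By (6), the density of $\omega$ is at most

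$$Ch^{-1}\bar\pi(z)e^{-\xi^2/4-E/2}\le Ch^{-1}\bar\pi(c)e^{Chb^2-d^2/Ch}.$$

Integration over $z\in[0,c]$, $y$ and $z'$ completes (22).

By (22) and Jensen's inequality, the mean of $d$ under the normalised measure $(z'-z)\,d\omega$ is at most $C\sqrt{h+h^2b^2}\le C\sqrt h\,b$. Assumption (B3) gives $C(\sqrt h\,b+h+\epsilon)\le\lambda b/2$ and $Chb^2\le\lambda G(c)/2$. Hence

$$\Gamma(c)\ge C^{-1}\lambda\,\ell\sqrt h\;b(c)\pi(c)e^{\lambda G(c)/2}\ge0.\tag{23}$$

*Step 2 (the boundary).* Monotonicity and (23) give $u_j(0)\le\bar\pi(u_j)\le\bar\pi(\mathrm{id})\le CR$. For $Z\sim q_y^A$, integration by parts gives

$$\mathbb EZ^2=y\,\mathbb EZ+h-h\,\mathbb E\big[Z(U'(Z)-A(m,Z))\big].$$

Since $|U'(Z)-A|\le C(\sqrt R+Z+|y|)$, we get $\mathbb EZ^2\le(1+Ch)y^2+CRh$. Iterating this while $jh\le1$, and using the first bound afterwards, yields $u_j(0)\le CR\min(1,\sqrt{jh})$.

By (6), $K(z,[z+\sqrt h,\infty))\ge1/C$ for $z\in[0,1]$. Monotonicity then gives $K^i(0,[i\sqrt h,\infty))\ge C^{-i}$ whenever $(i-1)\sqrt h\le1$. For the nondecreasing function $F=\sum_{j<n}u_j$, it follows that

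$$F(i\sqrt h)-F(0)\le C^i(K^iF-F)(0)\le C^i\sum_{j=n}^{n+i-1}u_j(0)\le C^{i+1}i^{3/2}R\min(1,\sqrt{nh}).$$

Multiplying by $e^{-(i-1)^2/C_0}$ and summing over $i$ proves (21).

*Step 3 (telescoping).* We have $\int\Gamma u_j'=\bar\pi(u_j)-\bar\pi(u_{j+1})$, so $\sum_j\int\Gamma u_j'\le\bar\pi(\mathrm{id})\le CR$. By (23), this proves the part of (20) over $c\ge\sqrt h$. On $[0,\sqrt h]$ we have $hb\pi e^{\lambda G/2}\le ChR\le C$, and (21) applies. □

**Lemma 6.** *Put $\Omega=b\pi e^{\lambda G/4}$. Suppose every $\mu P^i$, $i\ge0$, has a $C^k$ density $\rho_i$ with $|\rho_i|_k\le M\Omega$. Then $\sup_nW_1(\mu\tilde P^n,\mu P^n)\le CMR^2\eta$.*

*Proof.* We have $|(\log\Omega)'|\le2b$ and $|z-c|\le2|m(z)-c|+hb(c)$. Completing the square gives

$$h^{-1/2}\int e^{-(c-m(z))^2/Ch}\,\Omega(z)\,dz\le C\Omega(c)e^{Chb(c)^2}\le C\big(b\pi e^{\lambda G/2}\big)(c).$$

Also $\int\Omega\le C\sqrt R$. For $c\ge1$, (3) and (B3) give $\sqrt R\,e^{-c^2/Ch}\le h\pi(c)$. Since $h^{1+k/2}\le\eta$, Lemma 4 yields

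$$|J_{\rho_i}(c)|\le CM\eta\Big[h\big(b\pi e^{\lambda G/2}\big)(c)+\sqrt R\,e^{-c^2/Ch}\mathbf 1\{c\le1\}\Big].$$

Let $\phi$ be 1-Lipschitz. Both $\mathrm{id}\pm\phi$ are nondecreasing, so $|(K^j\phi)'|\le u_j'$. Telescoping gives

$$(\mu K^n-\mu P^n)(\phi)=\sum_{i<n}(\rho_iK-\rho_iP)(K^{n-1-i}\phi)=\sum_{i<n}\int J_{\rho_i}\,(K^{n-1-i}\phi)'\,dc.\tag{24}$$

By (20) and (21), this is at most $CMR^2\eta$, for both $K=P_-$ and $K=P_+$. On the line, $W_1$ is the $L^1$ distance between distribution functions. So (12) transfers the bound to $\tilde P$. □

### B.6 THEOREM 2: TIME-UNIFORM CONSISTENCY

For either $k$ and any laws $\mu_1,\mu_2$, (8) and (10) give

$$\|\mu_1\tilde P^N-\mu_2\tilde P^N\|\le C\eta+CW_1(\mu_1,\mu_2).\tag{25}$$

Now let $k=1$. By convexity, it suffices to prove (i) and (ii) from a point $z_*$. We use the notation of Lemma 3, with $\rho_0$ the point mass at $z_*$.

*Part (i).* First let $n\le2N$, and let $\mu$ be any of the laws $\rho_l$. Use the first identity in (24) with $K=P_+$ and measurable $0\le\phi\le1$. By Lemma 1, the terms $i=0,1,n-1$ are each at most $C\eta$. By (16), (15) and (10), every other term is at most

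$$Ch\eta\,Rw_*\,(ih)^{-1/2}\big((n-1-i)h\big)^{-1/2}.$$

Summing and using (8), we obtain

$$\|\mu\tilde P^n-\mu P^n\|\le CRw_*\eta\qquad(n\le2N).\tag{26}$$

Two applications of (26) cover $n\le3N$.

For $n>3N$, take $\mu=\rho_{2N}$. By (26), replacing the first $2N$ working sweeps by ideal ones costs $CRw_*\eta$. By (14), Lemma 6 applies with $M=C\sqrt R\,w_*$. Hence $\mu_1=\mu\tilde P^{n-3N}$ and $\mu_2=\mu P^{n-3N}$ satisfy $W_1(\mu_1,\mu_2)\le CR^{5/2}w_*\eta$. Apply (25) to this pair, and then (26) to $\mu_2$.

*Part (ii).* Put $T=nh$. We may assume $T\ge2$, since $w_*\ge1/e$. Integrating (10) gives $\|f_{i+N}'\|_2^2\le C(\|f_i\|_2^2-\|f_{i+N}\|_2^2)$. Sum this over $i=N,2N,\dots$ and use $\|f_N\|_2^2\le Cw_*$. Some $i\in[2N,n]$ then satisfies $\|f_i'\|_2^2\le Cw_*/T$.

Let $I=\{G\le\frac14\log T-4R\}$, an interval that may be empty. On $I$ we have $\pi\ge T^{-1/4}$ by (3), and Markov's inequality gives $\pi(I^c)\le CT^{-1/(4R)}$. Therefore

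$$\|f_i-1\|_1\le\operatorname{osc}_If_i+4\|f_i\|_2\,\pi(I^c)^{1/2}\le C\sqrt{w_*}\,\big(T^{-1/4}+T^{-1/(8R)}\big).$$

The distance to $\pi$ does not increase between times $i$ and $n$.

*Part (iii).* The argument up to (28) holds for both values of $k$. By (12), Lemma 5 and (3),

$$\tilde P^n(e^{\lambda G})(z)\le P_+^n(e^{\lambda G})(z)\le\frac{\bar\pi(e^{\lambda G})}{\bar\pi[z,\infty)}\le Cw(z).\tag{27}$$

The iterates from a point are thus tight. The kernel is Feller, because a sweep begins with a Gaussian convolution. Any weak limit of Cesàro averages is therefore invariant.

Doob's theorem states that, when all transition probabilities are mutually equivalent, an invariant law is unique and attracts every initial law in total variation (Kulik & Scheutzow, 2015). It applies because the transition density is positive on $[0,\infty)$.

Since $|\pi|_k\le Cb^2\pi\le C\sqrt R\,\Omega$, Lemma 6 applies to $\mu=\pi$. Let $n\to\infty$ and use Fatou's lemma. Then apply (25) and (8):

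$$W_1(\tilde\pi,\pi)\le CR^{5/2}\eta,\qquad\|\tilde\pi-\pi\|\le CR^{5/2}\eta+\|\pi P_+^N-\pi\|.\tag{28}$$

For $k=1$, the proof of (26) with $\int|\pi|_1\le C\sqrt R$ bounds the last term by $C\sqrt R\,\eta$.

*Part (iv).* Let $\beta=1/(4R)$. For a start $z_*$, let $L$ be the density of $\tilde P^N(z_*,\cdot)$ relative to $\rho_N$. Theorem 1, applied along paths, gives $\rho_N(L^2)\le(1+Ch)^N\le C$. Since $2\beta/(1-\beta)\le1$, Hölder's and Jensen's inequalities yield

$$\pi\big((Lf_N)^{1+\beta}\big)=\rho_N\big(L^{1+\beta}f_N^\beta\big)\le C\rho_N(f_N)^\beta\le Cw_*^\beta\le Ce^{\lambda G(z_*)}.$$

Average $z_*$ over $\nu_{n-N}$. By convexity and (27), $f=d\nu_n/d\pi$ satisfies $\pi(f^{1+\beta})\le C\nu_0(w)$.

Now $f\log f-f+1\le(1-f)_++(f-1)_+\log f$, and both $(1-f)_+$ and $(f-1)_+$ have $\pi$-integral $d_n$. Jensen's inequality under the law $(f-1)_+\pi/d_n$ gives

$$\mathrm{KL}(\nu_n\|\pi)\le d_n+\frac{d_n}\beta\log\frac{\pi(f^{1+\beta})}{d_n}.\qquad\square$$

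### B.7 THEOREM 3: THE SECOND-ORDER BIAS

Take $k=2$. By (28), it remains to bound $\|\pi P_+^N-\pi\|$. For measurable $0\le\phi\le1$,

$$(\pi P_+^N-\pi)(\phi)=\sum_{j<N}(\pi P_+-\pi)(P_+^j\phi).$$

The terms $j=0,1$ are at most $C\sqrt R\,\eta$, by the last claim of Lemma 4. For $j\ge2$, the term equals $\int J_\pi(P_+^j\phi)'$. Apply (10), either to all $j$ steps or to $\lceil j/2\rceil$ steps followed by monotonicity:

$$|(P_+^j\phi)'|\le C(jh)^{-1/2}\min\big(1,u'_{\lfloor j/2\rfloor}\big).$$

We have $\int|\pi|_2\le CR$. By (16), $|J_\pi|$ is at most $CRh^2e^{-c^2/Ch}\mathbf 1\{c\le1\}$ plus a nonnegative function of integral at most $CRh\eta$. The second part contributes at most $CRh\eta\sum_{2\le j<N}(jh)^{-1/2}\le CR\eta$.

By (21), the first part contributes at most $CRh^2(nh)^{-1/2}R\sqrt{nh}=CR^2h^2$ on each dyadic block $n\le j<2n$. There are at most $C\log(1/h)$ blocks. □

### B.8 PROPOSITION 1: SHARPNESS

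Here $k=1$. Let $u$ be smooth on $\mathbb R$, with $u'$ supported in a compact subset of $(2a_0,\infty)$ for some $a_0>0$. In this subsection, constants may depend on $p$ and $u$.

Uniformly in $y$, we have $\tilde q_y(u)=u(\hat z)+O(h)$. Indeed, if $\hat z\le a_0$, the mass beyond $2a_0$ is exponentially small in $1/h$. Otherwise, so is the mass removed by truncation.

Next, $|\hat z-m|\le h\eta$ and $|y-m|\le h(b(0)+|m|)$. The segment from $m$ to $y$ thus meets the support of $u'$ only for bounded $m$, so $u(\hat z)=u(y)+O(h)$. Averaging over $y$ gives $\tilde Pu=u+O(h)$. Theorem 1 with $\hat z=D$ transfers this estimate to $P$:

$$\|\tilde Pu-u\|_\infty+\|Pu-u\|_\infty\le Ch.\tag{29}$$

*Part (a).* Formula (18) is pointwise in $y$, and its derivation applies unchanged to $\tilde A$. For $m>a_0$, it gives

$$\int\Delta(y,c)\big(u'(c)-u'(m)\big)\,dc=\tfrac12h^2U''(m)u''(m)+O(h^{3/2}\eta).$$

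Moreover, $\int\Delta(y,c)\,dc$ is the difference between the means of $\tilde q_y$ and $q_y$. Up to an exponentially small truncation error, it equals $\hat z-D=\pm h\epsilon$. By (18) and (7), the states with $m\le a_0$ contribute an exponentially small amount. When $z\sim\pi$, the law of $m(y)$ tends to $\pi$. Hence

$$\pi(\tilde Pu-u)=\pm h\epsilon\,\pi(u')+\tfrac12h^2\,\pi(U''u'')+o(h\eta).$$

Suppose $\pi(U''u'')=0$ for all such $u$. Then $U''\pi$ is constant on $(0,\infty)$, and the constant is zero by integrability. So $\pi$ is exponential, which is excluded.

We can therefore choose $u$ with both $\pi(u')$ and $\pi(U''u'')$ nonzero, and then choose the sign so that the two terms agree. Invariance of $\tilde\pi$ and (29) give

$$h\eta/C\le|\pi(\tilde Pu-u)|=|(\pi-\tilde\pi)(\tilde Pu-u)|\le Ch\,\|\tilde\pi-\pi\|.$$

*Part (b).* By (29), $|\nu_0P^n(u)-\nu_0(u)|\le Cnh\to0$. Thus $\nu_0(u)=\pi(u)$, and these functions $u$ determine a law on $[0,\infty)$.

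*Part (c).* Sufficiency follows from Theorem 2. For necessity, suppose that $\|\nu_n-\pi\|\to0$ while $nh\le T$ along a subsequence. Let $f_i$ now be the density of $\nu_0P^i$ relative to $\pi$. Fix $t\in(0,1)$, and put $j=\lfloor t/h\rfloor$ and $n'=\lceil(T+2)/h\rceil$.

By Theorem 2(i), $\|f_{n'}-1\|_1\le\|f_n-1\|_1\to0$. By (13), $\|f_{n'}\|_4\le\|f_j\|_4$ stays bounded. Interpolation gives $\|f_{n'}-1\|_2\to0$.

Since $P$ is self-adjoint on $L^2(\pi)$, the sequence $\|f_i-1\|_2$ is log-convex. So $\|f_{2j}-1\|_2\le\|f_j-1\|_2^{1-s}\|f_{n'}-1\|_2^{s}\to0$, where $s=j/(n'-j)$ is bounded away from zero. With (29), this gives $|\nu_0(u)-\pi(u)|\le Ct$.

Letting $t\downarrow0$ gives $\nu_0=\pi$. This contradicts $\nu_0(w)<\infty$, because $\pi(w)=\int_0^\infty b=\infty$. □
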